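\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{The Christoffel function and linear regression without correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We use the Christoffel function to determine how much noise linear regression can tolerate when the responses are observed in an unknown order. The design is Gaussian, with $n$ points in dimension $p$. Firstly, we identify an effective sample size $N$: the mean of a regularized inverse Christoffel function, clipped at $n$. Estimation passes from impossible to accurate when $N$ is of order $p\log p$. For $n\ge p^2$ the critical signal-to-noise ratio is therefore of order $p\log p\,(1+p\log p/\log n)$, where earlier bounds left open the whole range from a constant to $n^2$. Secondly, we prove that above this threshold the minimax error has the same order as for ordinary regression on $N$ labeled points. Finally, we give an algorithm which matches two noisy clouds related by an unknown, possibly non-invertible, affine map into a space of fixed dimension. It runs in time $p^{O(p)}n^{O(1)}$ instead of $n^{O(p)}$.
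\end{abstract}

\section{Introduction}

This paper argues that the Christoffel function measures what is left of a regression sample after its responses have been shuffled. In \emph{linear regression without correspondence} \cite{unnikrishnan,pwc18,hsu}, one observes covariates $x_1,\dots,x_n\in\R^p$ and the unordered list of responses $\langle\beta,x_i\rangle+\text{noise}$. The problem arises in record linkage, in learning from anonymized data and in pose estimation. The standard model takes Gaussian covariates and Gaussian noise.

The noise level at which the \emph{permutation} can be recovered is well understood. Recovering almost all of it takes a signal-to-noise ratio (SNR) of $n^{2+o(1)}$ \cite{lufkin}. Much less is known about the \emph{regression vector}. Hsu, Shi and Sun \cite{hsu} proved that it cannot be estimated when the SNR is below a constant multiple of $\min\{1,p/\log\log n\}$. To our knowledge, the range between these two levels has remained open. The difficulty is that the law of the responses does not depend on the direction of $\beta$. All the information lies in the sampling fluctuations that the two clouds of points share.

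Our approach comes from Lasserre and Pauwels \cite{lp}. They summarize a cloud by its empirical moments and read these moments through the Christoffel--Darboux kernel. The summary ignores the order of the points and is affine invariant, and a level set of the Christoffel function marks the region that the cloud occupies. They use it to estimate supports, and also to undo a noiseless, invertible affine shuffling by comparing values of the Christoffel function point by point.

A regression map is not invertible, so it does not preserve these values. We use the kernel to compare the moments of two whole clouds, and we use the level set $\{\Lambda\ge 1/n\}$ of the Christoffel function $\Lambda$ to decide where the comparison can be trusted. The same level set turns out to govern the lower bounds.

\subsection*{Contributions}

The number $m$ of responses per covariate is fixed, and $\sigma^2=1/(1+\snr)$. The effective sample size is
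\[
N=\E\min\{n,1/\Lambda\}\ \asymp\ \min\bigl\{\,n,\ \sigma^{-m}\log^{m/2}(e+n\sigma^m),\ \sigma^{-2m}\bigr\}.
\]

I. We locate the threshold for estimation up to a constant factor (Theorem \ref{th:threshold}). Consider the range $n\sigma^m\ge1$, where the permutation cannot be recovered. If $N\le c\,p\log p$, then no estimator is appreciably correlated with the regression map. If $N\ge C\,p\log p$, then the map can be estimated with error $O(\sigma)$.

II. For a single response, we prove that the minimax error above the threshold is of order $\sigma\sqrt{p/N}$ (Theorem \ref{th:rate}). The constants do not depend on $n$, $p$ or $\sigma$.

III. We give a matching algorithm for an unknown affine map and an unknown noise covariance (Theorem \ref{th:algo}). It runs in polynomial time for $p=O(\log n/\log\log n)$. In that range it recovers the whole permutation at the optimal noise level, up to a factor $O(\sqrt p)$.

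\subsection*{Comparison with existing literature on shuffled regression}

Identifiability without noise was established in \cite{unnikrishnan}. The limits of permutation recovery were studied in \cite{pwc18}, made sharp in \cite{lufkin} and extended to several responses in \cite{zhang}. Exact matching by least squares under an affine map into the plane is treated in \cite{bhattacharjee}. Estimation of $\beta$ is possible at a constant SNR when few responses are misplaced \cite{slawski}, and the prediction error is characterized in \cite{pwc17}. If the responses come from a sample independent of the Gaussian covariates, then only the norm of $\beta$ is identifiable \cite{azadkia}. None of these results gives the threshold or the rate for $\beta$ under an arbitrary permutation.

On the computational side, \cite{hsu} approximates least squares in time $n^{O(p)}$ and solves the noiseless problem by lattice reduction. The algebraic method of \cite{tsakiris} solves $p$ moment equations with at most $p!$ roots; we know of no guarantee for it near the optimal noise level. Orthogonal maps with $m=p$ are studied in \cite{wang}, and polynomial algorithms for them are given in \cite{gong,niu}. There is low-degree evidence that the problem is hard when $m$ is much smaller than $p$ \cite{li}.

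Several ingredients of our proofs are borrowed.
\begin{itemize}
\item Matching a few moments of the two clouds was proposed in \cite{abid,tsakiris}. Our statistic is a kernel discrepancy in the sense of \cite{gretton}, and regularized Christoffel functions appear in \cite{pbv}.
\item The cycle formula for the second moment of a permutation mixture comes from the broken sample problem, in which the map is known \cite{bai,elimelech,jiao}. Tests based on eigenfunctions are also studied there.
\item We bound small ball probabilities through characteristic functions, in the manner of Esseen and Hal\'asz. The use of a truncated second moment to rule out weak recovery follows \cite{reeves}. The use of Hellinger affinities to localize a posterior goes back to Le Cam.
\end{itemize}
The new element is the weight $\min\{1,n\Lambda\}$, which makes the upper and lower bounds agree.

\subsection*{Organisation of the paper}

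Section \ref{sec:notation} fixes the model. Section \ref{sec:main} introduces the Christoffel function and states the main results. Section \ref{sec:appl} applies them to the critical SNR and to matching. All proofs are collected in Section \ref{sec:proofs}.

\section{Notation, definitions and preliminary results}
\label{sec:notation}

\subsection{Notation and definitions}

We fix $m\ge1$ and a failure probability $\delta\in(0,1/2)$. The letters $c,C$ denote positive constants which depend only on $m$ and $\delta$ and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Throughout, $n\ge3$ and $p\ge\max\{m,2\}$.

We write $|\cdot|$ for the Euclidean norm, including on $\ell_2$, and $\|\cdot\|$ for the Frobenius norm. For an affine map $H(y)=H_0y+h$ we set $\|H-\Id\|=\|H_0-I\|+|h|$. The standard Gaussian measure on $\R^m$ is $\gamma$, its density is $\phi$, and $U$ has law $\gamma$. Finally, $\V=\{Q\in\R^{m\times p}:QQ^T=I_m\}$, and $\nu$ is the uniform probability measure on $\V$.

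\subsubsection*{The shuffled model}

\begin{assumption}
\label{ass:model}
For some $Q\in\V$ and $\sigma\in(0,1)$, with $\rho=\sqrt{1-\sigma^2}$,
\[
y_i=\rho\,Qx_i+\sigma z_i,\qquad i=1,\dots,n,
\]
where $x_i\sim\mathcal N(0,I_p)$ and $z_i\sim\mathcal N(0,I_m)$ are all independent. We know $\sigma$. We observe $X=(x_i)$, and we observe $Y=(y_i)$ in an unknown order.
\end{assumption}

Thus $\snr=\rho^2/\sigma^2$. When $m=1$ we write $Q=\beta^T$, where $\beta$ is a unit vector. Our estimators ignore the order of the responses, so the upper bounds hold for every permutation. The lower bounds hold for a uniformly random permutation, and hence for the worst one. The normalization $\Cov(y_i)=I_m$ and the knowledge of $\sigma$ are dropped in Section \ref{sec:matching}.

\subsubsection*{Orthonormal polynomials}

Let $(P_\alpha)_{\alpha\in\mathbb N^m}$ be the Hermite polynomials, orthonormal for $\gamma$, and let $|\alpha|$ be the degree of $P_\alpha$. For $0\le r<1$, Mehler's formula reads
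\begin{equation}
\label{eq:mehler}
M_r(u,v):=\sum_\alpha r^{|\alpha|}P_\alpha(u)P_\alpha(v)
=(1-r^2)^{-m/2}\exp\Bigl(\frac{2r\langle u,v\rangle-r^2(|u|^2+|v|^2)}{2(1-r^2)}\Bigr).
\end{equation}
This is the kernel of the Ornstein--Uhlenbeck operator $T_r$ on $L^2(\gamma)$, and $T_rT_{r'}=T_{rr'}$. We use the same symbol for the operator on $L^2(\gamma^{\otimes n})$.

\subsubsection*{Likelihood}

Let $\PP_0$ be the law under which $X$ and $Y$ are independent standard Gaussian samples. Let $\PP_Q$ be the law of the data under Assumption \ref{ass:model}, with a uniformly random permutation. Writing $QX=(Qx_i)$, the density of $\PP_Q$ with respect to $\PP_0$ is
\[
L_Q=L^\rho(QX,Y),\qquad\text{where}\quad L^\rho(u,y)=\frac1{n!}\sum_{\pi}\prod_{i=1}^nM_\rho(u_i,y_{\pi(i)}).
\]
When $T_r$ acts on the variable $u$, we have $T_rL^\rho=L^{r\rho}$.

\section{The Christoffel function and the effective sample size}
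\label{sec:main}

\subsection{The Christoffel function}

The Christoffel function of degree $d$ is the reciprocal of $\sum_{|\alpha|\le d}P_\alpha(u)^2$. We replace the sharp cutoff by a geometric one at degree about $s^{-2}$, so that the kernel resolves distances of order $s$. For $s\in(0,1)$ and $r=1-s^2$, let
\[
\Lambda_s(u):=\frac1{M_r(u,u)}=\min\Bigl\{\sum_\alpha r^{-|\alpha|}c_\alpha^2\ :\ \sum_\alpha c_\alpha P_\alpha(u)=1\Bigr\}.
\]

\begin{defn}
The \emph{Christoffel weight} and the \emph{effective sample size} at scale $s$ are
\[
w_s(u)=\min\{1,n\Lambda_s(u)\},\qquad
N(s)=\int\frac{w_s}{\Lambda_s}\,d\gamma=\E\min\Bigl\{n,\frac1{\Lambda_s(U)}\Bigr\}.
\]
\end{defn}

The quantity $1/(n\Lambda_s(u))$ is the leverage of a sample point at $u$. Hence $N(s)$ is the expected total leverage when no point is allowed to count more than once.

\begin{lem}
\label{lem:N}
For all $s\in(0,1)$ we have $1\le N(s)\le s^{-2m}$ and
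\[
N(s)\asymp\min\bigl\{n,\ s^{-m}\log^{m/2}(e+ns^m),\ s^{-2m}\bigr\}.
\]
In particular, $K^{-2m}N(s)\lesssim N(Ks)\lesssim N(s)$ for $1\le K<1/s$.
\end{lem}

\subsection{Comparing two clouds}

Define the feature map
\[
\Psi_s(u)=\sqrt{w_s(u)}\,\bigl(r^{|\alpha|/2}P_\alpha(u)\bigr)_\alpha\in\ell_2 .
\]
For two clouds $V=(v_i)$ and $Y=(y_i)$ of $n$ points in $\R^m$, let
\[
\Delta_s(V,Y)=\frac1n\Bigl|\sum_{i=1}^n\Psi_s(v_i)-\sum_{i=1}^n\Psi_s(y_i)\Bigr|^2 .
\]
This discrepancy between weighted moments does not depend on the order of either cloud. By \eqref{eq:mehler}, it can be computed with $O(n^2)$ operations.

The next result shows that $\Delta_s$ separates good candidates from bad ones. It allows anisotropic noise, which we need in Section \ref{sec:matching}; Assumption \ref{ass:model} is the case $S=\rho I$. Put $R_s^2=\min\{s^{-2},\log n\}$.

\begin{thm}
\label{th:test}
Let $(x_i,y_i)$ be independent copies of a jointly Gaussian pair $(x,y)$ with standard marginals. Assume that $\E[y\,|\,x]=SQx$, where $Q\in\V$ and $S$ is symmetric with $\sqrt{1-\sigma^2}\,I\preceq S\preceq I$. Fix $Q'\in\V$ and $s\le1/2$.
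\begin{itemize}
\item[(a)] If $\sigma\le s$, then
\[
\E\,\Delta_s(Q'X,Y)\lesssim N(s)\,\frac{\sigma^2+R_s^2\|Q'-Q\|^2}{s^2}.
\]
\item[(b)] Let $H$ be a fixed affine map with $\|H-\Id\|\le K/\sqrt n$. If $\E|Q'x-H(y)|^2\ge4s^2$, then
\[
\PP\bigl(\Delta_s(Q'X,H(Y))\le c_0N(s)\bigr)\le C_0e^{-c_0N(s)},
\]
where $c_0,C_0>0$ depend only on $m$ and $K$.
\end{itemize}
\end{thm}

Conversely, $N(\sigma)$ bounds the information that the two clouds share.

\begin{thm}
\label{th:info}
Under Assumption \ref{ass:model}:
\begin{itemize}
\item[(a)] If $n\sigma^m\ge1$, then $\mathcal I(\sigma):=\E_Q\log L_Q\lesssim N(\sigma)$.
\item[(b)] For all $n$ and $\sigma$, $\mathcal J(\sigma):=\E_Q|\nabla_u\log L^\rho(QX,Y)|^2\lesssim N(\sigma)/\sigma^2$.
\end{itemize}
\end{thm}

\subsection{Threshold and minimax rate}

We can now state the first main result.

\begin{thm}
\label{th:threshold}
There are constants $c,C$ such that the following holds under Assumption \ref{ass:model}.
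\begin{itemize}
\item[(a)] Suppose that $p\ge C$, $n\sigma^m\ge1$ and $N(\sigma)\le c\,p\log p$. If $Q$ is drawn from $\nu$, then every estimator $\widehat Q\in\V$ satisfies $\E\|\widehat QQ^T\|^2\le\delta$.
\item[(b)] Suppose that
\begin{equation}
\label{eq:above}
N(\sigma)\ge C\,p\log(e/\sigma).
\end{equation}
Then there is an estimator such that $\PP_Q(\|\widehat Q-Q\|\le C\sigma)\ge1-\delta$ for every $Q\in\V$.
\end{itemize}
\end{thm}

\begin{rem}
\label{rem:match}
The two parts match. If $n\sigma^m\ge1$, then $N(\sigma)\gtrsim\sigma^{-m}$ by Lemma \ref{lem:N}, so $\log(e/\sigma)\lesssim\log(eN(\sigma))$. Hence \eqref{eq:above} holds as soon as $N(\sigma)$ exceeds a large constant times $p\log p$.
\end{rem}

Above the threshold, the error can be made much smaller than $\sigma$. The second main result gives its exact order for a single response.

\begin{thm}
\label{th:rate}
Let $m=1$ and $p\ge4$, and set $\varepsilon=\min\{1,\sigma\sqrt{p/N(\sigma)}\}$. There are constants $c,C$ such that the following holds under Assumption \ref{ass:model}.
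\begin{itemize}
\item[(a)] For all $n$ and $\sigma$, if $\beta$ is drawn from $\nu$, then every estimator with values in the sphere satisfies $\PP(|\widehat\beta-\beta|\ge c\,\varepsilon)\ge1-\delta$.
\item[(b)] If \eqref{eq:above} holds, then there is a randomized estimator such that $\PP_\beta(|\widehat\beta-\beta|\le C\varepsilon)\ge1-\delta$ for every unit vector $\beta$.
\end{itemize}
\end{thm}

\section{Applications}
\label{sec:appl}

\subsection{Rationale}

Lemma \ref{lem:N} turns the preceding results into statements about the SNR. In addition, Theorem \ref{th:test} holds at every scale $s\ge\sigma$. A coarse estimate can therefore be refined by local search, which leads to a matching algorithm.

\subsection{The critical signal-to-noise ratio}

\begin{cor}
\label{cor:snr}
Under Assumption \ref{ass:model}, let $p$ be large enough, $n\ge p^2$ and $n\sigma^m\ge1$. Put
\[
\snr^*=(p\log p)^{1/m}+\frac{(p\log p)^{2/m}}{\log n}.
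\]
The conclusion of Theorem \ref{th:threshold}(a) holds if $\snr\le c\,\snr^*$. The conclusion of Theorem \ref{th:threshold}(b) holds if $\snr\ge C\,\snr^*$.
\end{cor}

For one response and $n$ polynomial in $p$, the critical SNR is of order $p^2\log p$. More data lowers it very slowly, and never below order $p\log p$. When \eqref{eq:above} holds, Theorem \ref{th:rate} gives three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c}
Range of the SNR & Order of the minimax squared error\\\hline
$\snr\le\log n$ & $p\,\snr^{-2}$\\
$\log n\le\snr\le n^2$ & $p\,\snr^{-3/2}\log^{-1/2}\bigl(e+n/\sqrt{\snr}\bigr)$\\
$\snr\ge n^2$ & $p\,\snr^{-1}/n$
\end{tabular}
\end{center}
The last line is the rate of regression with known correspondence. By Theorem \ref{th:rate}(a), no estimator is consistent as $n\to\infty$ at a fixed SNR, however large that SNR is.

\subsection{Matching under an unknown affine map}
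\label{sec:matching}

We now let $y_i=Bx_i+b+\xi_i$, where $x_i\sim\mathcal N(0,I_p)$ and $\xi_i\sim\mathcal N(0,\Xi)$ are independent. The parameters $B\in\R^{m\times p}$, $b$ and $\Xi$ are all unknown. We assume that $\Sigma=BB^T+\Xi$ is invertible and let $\sigma^2$ be the largest eigenvalue of $\Sigma^{-1}\Xi$.

The procedure uses large constants $K,C_1,C_2$ and two kinds of nets. The set $\V(\eta)$ is the $\eta$-net of $\V$ described in Section \ref{sec:nets}. The set $\mathcal H$ is an $n^{-6}$-net of the affine maps $H$ with lower triangular linear part and $\|H-\Id\|\le K/\sqrt n$. Let $s_j=2^{-j}/(C_2\,p\log n)$.
\begin{itemize}
\item Compute the empirical mean $\bar y$ and the lower Cholesky factor $\widehat F$ of the empirical covariance of the responses. Set $\widehat y_i=\widehat F^{-1}(y_i-\bar y)$.
\item For $j=0,1,\dots$, as long as $s_j\ge n^{-3}$, look for $Q_j\in\V(s_j/\log^2n)$ and $H_j\in\mathcal H$ with
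\[
\Delta_{s_j}\bigl(Q_jX,H_j(\widehat Y)\bigr)\le c_0N(s_j)/2 .
\]
When $j\ge1$, search only among matrices with $\|Q_j-Q_{j-1}\|\le2C_1s_{j-1}$. Stop if no pair is found.
\item Let $(\widehat Q,\widehat H)$ be the last pair found. Assign to each response $y_i$ the covariate $x_k$ which minimizes $|\widehat H(\widehat y_i)-\widehat Qx_k|$. Set $\widehat B=\widehat F\widehat H_0^{-1}\widehat Q$, where $\widehat H_0$ is the linear part of $\widehat H$.
\end{itemize}

\begin{thm}
\label{th:algo}
Assume that $n\ge Cp\log n$ and $\sigma\le1/(Cp\log n)$, and put $\bar\sigma=\max\{\sigma,n^{-3}\}$. The procedure uses at most $p^{Cp}n^C$ operations on real numbers. With probability at least $1-\delta$,
\[
\|\Sigma^{-1/2}(\widehat B-B)\|\le C\bar\sigma,
\]
and at most $Cn^2(\bar\sigma\sqrt p)^m$ responses are assigned to the wrong covariate.
\end{thm}

Under these assumptions the matching is exact when $\sigma\sqrt p\le c\,n^{-2/m}$. The fraction of errors vanishes when $\sigma\sqrt p=o(n^{-1/m})$. For isotropic noise, the exponents $2/m$ and $1/m$ cannot be improved even if the map is known \cite{kunisky,wang}. For $m=1$ they are the exponents of \cite{lufkin}.

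\section{Conclusion}

We have shown that one quantity, the clipped mean of the inverse Christoffel function, controls shuffled regression with a Gaussian design. It gives the threshold for estimation and, for a single response, the minimax rate. It also yields a matching algorithm whose exponent in $n$ does not depend on $p$.

Several questions remain. The threshold is determined only up to a constant factor, and our constants depend on $m$. The estimator of Theorem \ref{th:rate} is a draw from a posterior distribution; it needs $\sigma$ and the scale of the responses, and we do not know how to compute it efficiently. The algorithm of Theorem \ref{th:algo} is not polynomial in $p$, and we have neither optimized its exponent in $n$ nor tested it numerically.

\section{Appendix}
\label{sec:proofs}

In each proof it suffices to bound the failure probability by a fixed multiple of $\delta$.

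\subsection{Proof of Lemma \ref{lem:N} and properties of the features}

\begin{proof}
Since $M_r(u,u)\ge1$, we have $N(s)\ge1$. By \eqref{eq:mehler},
\begin{equation}
\label{eq:diag}
\frac{1}{\Lambda_s(u)}=\frac{e^{r|u|^2/(1+r)}}{(1-r^2)^{m/2}},\qquad
\frac{\phi(u)}{\Lambda_s(u)}=\frac{s^{-m}}{(2\pi(1+r))^{m/2}}\exp\Bigl(-\frac{s^2|u|^2}{2(1+r)}\Bigr).
\end{equation}
The second function has integral $s^{-2m}$, and $N(s)=\int\min\{n\phi,\phi/\Lambda_s\}\,du$. Hence $N(s)\le\min\{n,s^{-2m}\}$. Let $\ell=\log(e+ns^m)$. Splitting the integral at $|u|^2=4\ell$ gives
\[
N(s)\lesssim s^{-m}\ell^{m/2}+ne^{-\ell}\lesssim s^{-m}\ell^{m/2}.
\]
On the ball of radius $\min\{\sqrt\ell,1/s\}\ge1$, we have $\phi/\Lambda_s\gtrsim s^{-m}$ and $n\phi\gtrsim ne^{-\ell/2}\gtrsim\min\{n,s^{-m}\}$. Integrating over this ball gives the lower bound. The last claim follows because replacing $s$ by $Ks$ increases $\ell$ by at most $m\log K$.
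\end{proof}

Write $\Psi_s(u)=a(u)e_u$, where $e_u$ is a unit vector and $a^2=\min\{n,1/\Lambda_s\}$. The function $a$ is nondecreasing in $|u|$, and $\E\,a(U)^2=N(s)$. By \eqref{eq:mehler},
\begin{equation}
\label{eq:angle}
\langle e_u,e_v\rangle=\exp\Bigl(-\frac{r\,|u-v|^2}{2(1+r)s^2}\Bigr).
\end{equation}

\begin{lem}
\label{lem:features}
The following properties hold.
\begin{itemize}
\item[(a)] $\E\langle\theta,\Psi_s(U)\rangle^2\le|\theta|^2$ for all $\theta\in\ell_2$.
\item[(b)] If $|v|\ge|y|$, then $|\Psi_s(v)-\Psi_s(y)|^2\le a(v)^2\,|v-y|^2\,(|v|^2+s^{-2})$.
\item[(c)] $\E[a(U)^2|U|^{2j}]\lesssim N(s)R_s^{2j}$ for $j=1,2$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from $w_s\le1$, $r\le1$ and orthonormality.

For (b), expand
\[
|\Psi_s(v)-\Psi_s(y)|^2=(a(v)-a(y))^2+2a(v)a(y)\bigl(1-\langle e_v,e_y\rangle\bigr).
\]
By \eqref{eq:diag}, $0\le\log a(v)-\log a(y)\le(|v|^2-|y|^2)/4\le|v||v-y|$. So the first term is at most $a(v)^2|v|^2|v-y|^2$. By \eqref{eq:angle}, the second is at most $a(v)^2|v-y|^2/s^2$.

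For (c), note that $a^2\phi=w_s\,\phi/\Lambda_s$. The factor $\phi/\Lambda_s$ is proportional to a centered Gaussian density with covariance at most $2s^{-2}I$. Reweighting by $w_s$, which is nonincreasing in $|u|$, can only lower the moments of $|u|$. This gives the bound $N(s)s^{-2j}$. Splitting at $|u|^2=8\log n$, and using $a^2\le n$ beyond that radius, gives the bound $N(s)\log^jn$.
\end{proof}

\subsection{Proof of Theorem \ref{th:test}}

The assumptions give $\|I-S\|\lesssim\sigma^2$ and
\begin{equation}
\label{eq:close}
\E|y-Qx|^2=2\tr(I-S)\le2m\sigma^2 .
\end{equation}
Let $v=Q'x$, which has law $\gamma$. Since $\Delta_s$ ignores the order of the points, we may compute it in the true order. Thus
\[
\Delta_s(Q'X,H(Y))=\frac1n\Bigl|\sum_{i=1}^nW_i\Bigr|^2,
\]
where the $W_i$ are independent copies of $W=\Psi_s(v)-\Psi_s(H(y))$.

\subsubsection{Upper bound for a good candidate}

\begin{proof}[Proof of part (a)]
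Here $H=\Id$, so $\E W=0$ and $\E\Delta_s=\E|W|^2$. Put $t=\|Q'-Q\|$ and $\Gamma=\E\,yv^T=SQQ'^T$. Then $\|\Gamma-I\|\lesssim\sigma^2+t$ and $\E|v-y|^2\lesssim\sigma^2+t^2$.

We can write $y=\Gamma v+\zeta$, where $\zeta$ is centered, independent of $v$, and satisfies $\E|\zeta|^2\le\E|v-y|^2$. Parts (b) and (c) of Lemma \ref{lem:features}, together with $R_s\le1/s$, give
\[
\E\bigl[|W|^2\one_{|v|\ge|y|}\bigr]\lesssim\frac{N(s)}{s^2}\bigl(\|\Gamma-I\|^2R_s^2+\E|v-y|^2\bigr).
\]
Exchanging $v$ and $y$ gives the same bound on the complementary event. We conclude using $R_s\ge1$ and $\sigma^4R_s^2\le\sigma^2$.
\end{proof}

\subsubsection{Lower bound for a bad candidate}

We need a small ball estimate.

\begin{lem}
\label{lem:smallball}
Let $W_i$ be independent copies of a random vector $W\in\ell_2$. Assume that $|W|^2\le4n$, that $\E|W|^2\ge A$, and that $\E\langle\theta,W\rangle^2\le D|\theta|^2$ for all $\theta$. Then
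\[
\E\exp\Bigl(-\frac1{2n}\Bigl|\sum_{i=1}^nW_i\Bigr|^2\Bigr)\le C'e^{-c'A},
\]
where $c',C'>0$ depend only on $D$.
\end{lem}

\begin{proof}
We may assume that $A$ is large compared with $D$. After projecting on finitely many coordinates and halving $A$, we may also assume that the dimension is finite.

Let $g$ be a standard Gaussian vector and $\varphi(g)=\E_W\exp(i\langle g,W\rangle/\sqrt n)$. The left-hand side equals $\E_g\,\varphi(g)^n$. With $W'$ an independent copy of $W$, define $G\ge0$ by
\[
G(g)^2=n\bigl(1-|\varphi(g)|^2\bigr)=2n\,\E_{W,W'}\sin^2\frac{\langle g,W-W'\rangle}{2\sqrt n}.
\]
Then $|\varphi(g)|^n\le e^{-G(g)^2/2}$. The function $G$ is $\sqrt D$-Lipschitz, by the triangle inequality in $L^2$. Since $|W-W'|^2\le16n$ and $|\E W|^2\le D$,
\[
\E\,G^2=n\,\E\bigl(1-e^{-|W-W'|^2/(2n)}\bigr)\ge\tfrac1{20}\,\E|W-W'|^2\ge\tfrac1{10}(A-D).
\]
The Gaussian Poincar\'e inequality gives $(\E G)^2\ge\E G^2-D\ge A/16$. By Gaussian concentration, $G\ge\sqrt A/8$ outside an event of probability at most $e^{-A/(128D)}$. The claim follows.
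\end{proof}

\begin{proof}[Proof of part (b)]
We check the three hypotheses of Lemma \ref{lem:smallball}. The first holds because $a^2\le n$.

For the second, note that the Hellinger distance between $\gamma$ and the law of $H(y)$ is at most $C\|H-\Id\|\le CK/\sqrt n$. For a unit vector $\theta$, the function $\langle\theta,\Psi_s\rangle$ is bounded by $\sqrt n$. The triangle inequality and Lemma \ref{lem:features}(a) then give
\[
\bigl(\E\langle\theta,\Psi_s(H(y))\rangle^2\bigr)^{1/2}\le1+CK .
\]
So we may take $D=(2+CK)^2$.

For the third, write $H(y)-v=\Gamma v+h+\zeta$, where $\Gamma$ is now another matrix and $\zeta$ is centered Gaussian and independent of $v$. Let $\Theta=|\Gamma v|^2+|h|^2+|\zeta|^2$. Then $\E\Theta\ge4s^2$ and $\E\Theta^2\le3(\E\Theta)^2$. The Paley--Zygmund inequality gives $\PP(\Theta\ge s^2)\ge3/16$.

The average of $|\pm\Gamma v+h\pm\zeta|^2$ over the four choices of signs is $\Theta$. These sign changes preserve both $a(v)$ and the law of $(v,\zeta)$. Therefore
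\[
\E\bigl[a(v)^2\one_{|H(y)-v|\ge s}\bigr]\ge\tfrac14\,\E\bigl[a(v)^2\one_{\Theta\ge s^2}\bigr]\ge\tfrac3{64}N(s).
\]
The last step is Chebyshev's association inequality: for fixed $v/|v|$ and $\zeta$, both factors are nondecreasing in $|v|$.

Now $|W|^2\ge a(v)^2(1-\langle e_v,e_{H(y)}\rangle^2)$. By \eqref{eq:angle}, this is at least $c\,a(v)^2$ when $|H(y)-v|\ge s$. Hence $\E|W|^2\gtrsim N(s)$. Lemma \ref{lem:smallball} and Markov's inequality complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:info}}

\subsubsection{A weighted second moment}

\begin{lem}
\label{lem:second}
Let $w:\R^m\to(0,1]$ be measurable, and let $u,y$ be independent with law $\gamma^{\otimes n}$. Then
\[
\log\E\Bigl[L^\rho(u,y)^2\prod_iw(u_i)\Bigr]\lesssim1+\int\frac{w}{\Lambda_\sigma}\,d\gamma .
\]
In particular, $\log\E\,L^\rho(u,y)^2\lesssim(1-\rho^2)^{-m}$.
\end{lem}

\begin{proof}
Let $r=\rho^2=1-\sigma^2$ and $A=\sqrt w\,T_r\sqrt w$. This is a positive trace class operator on $L^2(\gamma)$, with eigenvalues $1\ge\mu_0\ge\mu_1\ge\cdots$.

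Integrating over $y$ turns $L^\rho(u,y)^2$ into $\frac1{n!}\sum_\pi\prod_iM_r(u_i,u_{\pi(i)})$. When we then integrate over $u$ against the weights, each cycle of $\pi$ of length $j$ contributes $\tr A^j$. By the cycle index formula, the expectation is the coefficient of $z^n$ in
\[
\exp\Bigl(\sum_{j\ge1}\frac{z^j}{j}\tr A^j\Bigr)=\prod_{k\ge0}(1-z\mu_k)^{-1}.
\]
Since $\mu_0\le1$, this coefficient is at most $\prod_{k\ge1}(1-\mu_k)^{-1}$. The logarithm of this product is $\sum_{j\ge1}j^{-1}\sum_{k\ge1}\mu_k^j$. We bound the inner sum in two ways.

Suppose that $j>\sigma^{-2}$. By the min--max principle, the eigenvalues of $A$ are at most those of $T_r$. So
\[
\sum_{k\ge1}\mu_k^j\le(1-r^j)^{-m}-1\lesssim e^{-j\sigma^2}.
\]
These values of $j$ contribute $O(1)$ in total.

Suppose that $j\le\sigma^{-2}$. If $f_k$ is a unit eigenvector for $\mu_k$, then $\sqrt wf_k$ has norm at most one. Jensen's inequality gives $\mu_k^j\le\langle\sqrt wf_k,T_r^j\sqrt wf_k\rangle$. Summing over $k$ and using \eqref{eq:diag},
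\[
\sum_k\mu_k^j\le\int w(u)M_{r^j}(u,u)\,d\gamma(u)
\le\Bigl(\frac{1-r^2}{1-r^{2j}}\Bigr)^{m/2}\int\frac w{\Lambda_\sigma}\,d\gamma
\lesssim j^{-m/2}\int\frac w{\Lambda_\sigma}\,d\gamma .
\]
The series $\sum_jj^{-1-m/2}$ converges, which proves the first claim. The second is the case $w=1$.
\end{proof}

\subsubsection{Mutual information and Fisher information}

\begin{proof}[Proof of part (a)]
Take $w=w_\sigma$ and $u_i=Qx_i$. By Jensen's inequality,
\[
\E_Q\log L_Q\le\log\E_0\Bigl[L_Q^2\prod_iw(u_i)\Bigr]+n\,\E\log\frac1{w(U)}.
\]
The first term is at most $CN(\sigma)$ by Lemma \ref{lem:second}.

Since $1/\Lambda_\sigma(0)\le\sigma^{-m}\le n$, the set $\{\Lambda_\sigma\ge1/n\}$ is a ball of some radius $R\ge0$. By \eqref{eq:diag}, $\log(1/w(u))\le(|u|^2-R^2)_+$. The mean excess of a $\chi^2_m$ variable over any nonnegative level is bounded in terms of $m$. Hence the second term is at most $Cn\,\PP(|U|>R)\le CN(\sigma)$.
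\end{proof}

\begin{proof}[Proof of part (b)]
Suppose first that $n(\sigma/2)^m<1$. Then $N(\sigma)\asymp n$. By convexity of the Fisher information, $\mathcal J(\sigma)$ is at most its value for a known permutation, which is $nm\rho^2/\sigma^2$.

Otherwise we use a standard fact \cite[Chapter 5]{bgl}. For a probability density $f$ with respect to a standard Gaussian measure, let $f_t=T_{e^{-t}}f$. The Fisher information $\int|\nabla f_t|^2/f_t$ is nonincreasing in $t$, and it equals $-\frac d{dt}\int f_t\log f_t$. Consequently
\[
t\int\frac{|\nabla f_t|^2}{f_t}\le\int f\log f .
\]
Apply this to $f=L^{\rho'}(\cdot,y)$, with $\rho'^2=1-\sigma^2/4$ and $t=\log(\rho'/\rho)\ge3\sigma^2/8$. Averaging over $y$ gives $\mathcal J(\sigma)\le\mathcal I(\sigma/2)/t$. We conclude by part (a) and Lemma \ref{lem:N}.
\end{proof}

\subsection{Proof of Theorem \ref{th:threshold} and Corollary \ref{cor:snr}}

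\subsubsection{Nets and posterior draws}
\label{sec:nets}

For $\eta\le1/2$, take the points of the lattice $(\eta/\sqrt{mp})\,\mathbb Z^{m\times p}$ that lie within distance $\eta$ of $\V$. Let $\V(\eta)$ be the set of their nearest points in $\V$, that is, their polar factors. This is an $\eta$-net of $\V$. By comparing volumes, a ball of radius $t\ge\eta$ contains at most $(Ct/\eta)^{mp}$ of its elements. They can be listed, coordinate by coordinate, within a bound of the same form.

We also use that a cap of Euclidean radius $t$ on the unit sphere of $\R^p$ has normalized measure at most $t^{p-1}$.

When $Q$ is drawn from $\nu$, let $Z=\int L_Q\,d\nu(Q)$, and let $Q'$ be a fresh draw from the posterior. Given the data, $Q$ and $Q'$ are independent and identically distributed. The triple $(Q,Q',\text{data})$ has density
\begin{equation}
\label{eq:replica}
L_QL_{Q'}/Z\quad\text{with respect to}\quad\nu\otimes\nu\otimes\PP_0 .
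\end{equation}

\subsubsection{Below the threshold}

\begin{proof}[Proof of part (a)]
For any estimator $\widehat Q\in\V$, the Cauchy--Schwarz inequality gives
\[
\E\|\widehat QQ^T\|^2=\E\bigl\langle\widehat Q^T\widehat Q,\ \E[Q^TQ\mid\text{data}]\bigr\rangle\le\sqrt m\,\bigl(\E\|QQ'^T\|^2\bigr)^{1/2}.
\]
Let $q$ be the operator norm of $QQ'^T$. Since $\delta$ is arbitrary, it suffices to show that $\PP(q>\delta)\le3\delta$.

We first truncate. The data have density $Z$ with respect to $\PP_0$, so $\PP(Z<\delta)\le\delta$. Also $\E(\log L_Q)_-\le1$. By Theorem \ref{th:info}(a) and Markov's inequality, $\PP(\log L_Q>A)\le\delta$ for some $A\lesssim N(\sigma)$. By \eqref{eq:replica},
\begin{equation}
\label{eq:truncated}
\PP(q>\delta)\le2\delta+\frac1\delta\iint_{q>\delta}\min\bigl\{e^A,\ \E_0[L_QL_{Q'}]\bigr\}\,d\nu\,d\nu .
\end{equation}

Under $\PP_0$, the vectors $QX$ and $Q'X$ are standard Gaussian, and their cross-covariance has operator norm $q$. Hermite components of degree $k$ in these two vectors therefore have correlation at most $q^k$, and components of different degrees are uncorrelated. Together with Lemma \ref{lem:second}, this gives
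\[
\E_0[L_QL_{Q'}]\le\E\,(T_{\sqrt q}L^\rho)^2=\E\,(L^{\rho\sqrt q})^2\le\exp\bigl(C(1-q)^{-m}\bigr).
\]

Put $t=p^{-1/(2m)}$ and split the integral in \eqref{eq:truncated} at $q=1-t$. By concentration on the sphere, applied to each entry of $QQ'^T$, we have $\nu^{\otimes2}(q>\delta)\le Ce^{-cp}$. So the region $\delta<q\le1-t$ contributes at most $C\exp(C\sqrt p-cp)$.

If $q>1-t$, there are unit vectors $\theta,\theta'\in\R^m$ with $|Q^T\theta-Q'^T\theta'|\le\sqrt{2t}$. Replacing them by points of a $\sqrt t$-net of the sphere raises this distance to at most $4\sqrt t$. Hence, for large $p$,
\[
\nu^{\otimes2}(q>1-t)\le(3/\sqrt t)^{2m}(4\sqrt t)^{p-1}\le\exp\Bigl(-\frac{p\log p}{8m}\Bigr).
\]
If the constant $c$ in the hypothesis is small enough, then $A\le p\log p/(16m)$. Both contributions then tend to zero as $p\to\infty$.
\end{proof}

\subsubsection{Above the threshold}

\begin{proof}[Proof of part (b)]
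Let $s=K_1\sigma$, where $K_1\ge1$ is a constant chosen below. Let $c_0$ be given by Theorem \ref{th:test}(b) for $H=\Id$, and define the event
\[
\mathcal A_{Q'}=\{\Delta_s(Q'X,Y)\le c_0N(s)\}.
\]
The constant in \eqref{eq:above} is chosen after $K_1$. Since $N(\sigma)\le\sigma^{-2m}$, condition \eqref{eq:above} forces $\sigma$ to be small, so that $s\le1/2$. Moreover $N(s)\gtrsim K_1^{-2m}N(\sigma)$.

By Theorem \ref{th:test}(a) and Markov's inequality, we can choose $K_1$ so that
\begin{equation}
\label{eq:complete}
\PP_Q(\mathcal A_{Q'})\ge1-\delta\qquad\text{if }\|Q'-Q\|\le\sigma^2 .
\end{equation}
By Theorem \ref{th:test}(b) and \eqref{eq:close},
\begin{equation}
\label{eq:sound}
\PP_Q(\mathcal A_{Q'})\le e^{-cN(\sigma)}\qquad\text{if }\|Q'-Q\|\ge t_1:=(2K_1+\sqrt{2m})\,\sigma .
\end{equation}
Let $\widehat Q$ be any $Q'\in\V(\sigma^2)$ for which $\mathcal A_{Q'}$ holds. By \eqref{eq:complete}, one exists with probability at least $1-\delta$. The net has at most $(C/\sigma^2)^{mp}$ elements. By \eqref{eq:above}, \eqref{eq:sound} and a union bound, with probability at least $1-\delta$ every accepted element is within $t_1$ of $Q$.
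\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:snr}]
Lemma \ref{lem:N} gives $N(\sigma)\lesssim\min\{\sigma^{-2m},\sigma^{-m}\log^{m/2}n\}$. This proves the first claim.

For the second, define $\sigma_1$ by $\sigma_1^{-2}=K\,\snr^*$, with $K$ a large constant, and let $\sigma\le\sigma_1$. For $p$ large and $n\ge p^2$ we have $n\sigma_1^m\ge n^{1/3}$. Hence $N(\sigma)\gtrsim N(\sigma_1)\gtrsim K^{m/2}p\log p$, and Remark \ref{rem:match} applies.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}

Here $m=1$. Put $k=p-1\ge3$ and $N=N(\sigma)$. Draw $\beta$ from $\nu$, and let $f(b)=L_b/Z$ be the posterior density on the sphere.

\subsubsection{Two preliminary lemmas}

\begin{lem}
\label{lem:height}
There is a constant $K_2\ge1$ such that $\PP\bigl(f(\beta)>(K_2/\varepsilon)^k\bigr)\le\delta$.
\end{lem}

\begin{proof}
The spherical gradient of $b\mapsto\log L_b$ at $\beta$ is $\sum_i(\partial_{u_i}\log L^\rho)\,x_i^\perp$, where $x_i^\perp$ is the part of $x_i$ orthogonal to $\beta$. These vectors are independent of $(\beta^TX,Y)$. Therefore
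\[
\E\int|\nabla\sqrt f|^2\,d\nu=\tfrac14\,k\,\mathcal J(\sigma),
\]
and $\mathcal J(\sigma)\lesssim p/\varepsilon^2$ by Theorem \ref{th:info}(b).

The sharp Sobolev inequality on the $k$-dimensional sphere \cite[Chapter 6]{bgl} states that
\[
\Bigl(\int|g|^{\frac{2k}{k-2}}d\nu\Bigr)^{\frac{k-2}k}\le\int g^2\,d\nu+\frac4{k(k-2)}\int|\nabla g|^2\,d\nu .
\]
Take $g=(\sqrt f-\sqrt M)_+$ with $M>1$. It vanishes outside a set of measure at most $1/M$. By H\"older's inequality, the left-hand side is at least $M^{2/k}\int g^2d\nu$. Since $f\le4g^2$ wherever $f\ge4M$,
\[
\PP(f(\beta)\ge4M)\le4\,\E\int g^2\,d\nu\le\frac{4\,\mathcal J(\sigma)}{(k-2)(M^{2/k}-1)}.
\]
It remains to take $M=(C/\varepsilon)^k$ with $C$ large.
\end{proof}

The second lemma extends \eqref{eq:sound} to distances below $\sigma$.

\begin{lem}
\label{lem:affinity}
Under \eqref{eq:above}, for all unit vectors $b,b'$,
\[
\E_0\bigl[\sqrt{L_bL_{b'}}\,\one_{\mathcal A_b}\one_{\mathcal A_{b'}}\bigr]\le\exp\Bigl(-cN\min\Bigl\{1,\frac{|b-b'|^2}{\sigma^2}\Bigr\}\Bigr).
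\]
\end{lem}

\begin{proof}
We have $\sqrt{L_b}\,\one_{\mathcal A_b}=g(b^TX,Y)$ for a function $g$ that does not depend on $b$. Expand $g$ in Hermite polynomials of its first argument. The left-hand side then equals $\Phi(\langle b,b'\rangle)$, where
\[
\Phi(q)=\sum_{j\ge0}\omega_jq^j,\qquad\omega_j\ge0,\qquad\sum_j\omega_j\le1 .
\]
Let $t=|b-b'|$. If $t\ge t_1$, the Cauchy--Schwarz inequality and \eqref{eq:sound} bound the left-hand side by $\PP_b(\mathcal A_{b'})^{1/2}\le e^{-cN}$.

Now let $0<t<t_1$, and note that $t_1\le1$ because $\sigma$ is small. Put $q=1-t^2/2$, $q_1=1-t_1^2/2$ and $\lambda=\log q/\log q_1$. Then $t^2/(2t_1^2)\le\lambda\le1$. By Jensen's inequality,
\[
\Phi(q)=\sum_j\omega_j(q_1^j)^\lambda\le\Phi(q_1)^\lambda\le e^{-cN\lambda}.
\]
Since $t_1\asymp\sigma$, the claim follows. The case $t=0$ is trivial.
\end{proof}

\subsubsection{Lower and upper bounds}

\begin{proof}[Proof of part (a)]
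By Lemma \ref{lem:height} and the bound on caps, every estimator satisfies
\[
\PP(|\widehat\beta-\beta|\le t)\le\delta+(K_2t/\varepsilon)^k .
\]
For $t=\delta\varepsilon/K_2$, the right-hand side is at most $2\delta$.
\end{proof}

\begin{proof}[Proof of part (b)]
The estimator is the posterior draw $\beta'$. By rotation invariance, the law of $|\beta'-\beta|$ given $\beta$ does not depend on $\beta$. So we may continue to assume that $\beta$ has law $\nu$.

Call a unit vector $b$ \emph{good} if $\mathcal A_b$ holds and $f(b)\le(K_2/\varepsilon)^k$. By \eqref{eq:complete}, Lemma \ref{lem:height} and exchangeability, both $\beta$ and $\beta'$ are good with probability at least $1-4\delta$.

The density \eqref{eq:replica} equals $\sqrt{L_bL_{b'}}\sqrt{f(b)f(b')}$. Apply Lemma \ref{lem:affinity} on the shells $2^jt<|b-b'|\le2^{j+1}t$. This gives
\[
\PP\bigl(|\beta-\beta'|>t,\ \text{both good}\bigr)\le\Bigl(\frac{K_2}\varepsilon\Bigr)^k\Bigl(e^{-cN}+\sum_{j\ge0}(2^{j+1}t)^k\,e^{-c4^jt^2N/\sigma^2}\Bigr).
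\]
Under \eqref{eq:above} we have $\varepsilon^2=p\sigma^2/N\ge\sigma^4$. So the first term is at most $(K_2/\sigma^2)^pe^{-cN}\le\delta$. For $t=K_3\varepsilon$, the remaining terms sum to at most
\[
\sum_{j\ge0}\bigl(2^{j+1}K_2K_3\,e^{-c4^jK_3^2}\bigr)^p .
\]
This is at most $\delta$ if the constant $K_3$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{th:algo}}

\begin{proof}
The assumption $n\ge Cp\log n$ allows us to take $n$ larger than any given constant.

\emph{Standardization.} Let $F$ be the lower Cholesky factor of $\Sigma$, and let $y^*=F^{-1}(y-b)$. Take the polar decomposition $F^{-1}B=SQ$. The matrix $\Cov(y^*|x)=I-S^2$ has largest eigenvalue $\sigma^2$, so the pair $(x,y^*)$ satisfies the hypotheses of Theorem \ref{th:test}.

By uniqueness of Cholesky factors, $\widehat y_i=G(y_i^*)$, where $G$ is the empirical standardization of the sample $Y^*$. Choose $K$ so that, with probability at least $1-\delta$, both $G$ and $G^{-1}$ are within $K/\sqrt n$ of $\Id$ and $\max_i|y_i^*|\le\sqrt n$. We work on this event.

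For $H\in\mathcal H$, the map $H\circ G$ lies in the set $\mathcal B$ of lower triangular affine maps within $3K/\sqrt n$ of $\Id$. Let $c_0$ be the constant of Theorem \ref{th:test}(b) for $3K$. Since $s_j\ge n^{-3}$, Lemma \ref{lem:features}(b) shows that moving $H'\in\mathcal B$ by $O(n^{-6})$ changes $\Delta_{s_j}(Q'X,H'(Y^*))^{1/2}$ by at most $1$. This is negligible, because
\begin{equation}
\label{eq:Nlarge}
N(s_j)\gtrsim\min\{n,1/s_j\}\ge C_2\,p\log n .
\end{equation}

\emph{Every accepted pair is accurate.} For fixed $Q'$ and $H'$, let $\tau(Q',H')^2=\E|Q'x-H'(y^*)|^2$. Fix a deterministic $n^{-6}$-net of $\mathcal B$. Apply Theorem \ref{th:test}(b) to every scale $s_j$, every element of $\V(s_j/\log^2n)$ and every element of this net. There are at most $n^{Cp}$ cases, so \eqref{eq:Nlarge} allows a union bound when $C_2$ is large. Hence, with probability at least $1-\delta$, every pair accepted at stage $j$ satisfies
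\[
\tau(Q_j,H')\le3s_j,\qquad\text{where }H'=H_j\circ G .
\]

Write $H'(y)=H_0'y+h'$. Then $\tau(Q_j,H')^2\ge\tr\bigl(H_0'(I-S^2)H_0'^T\bigr)\ge\sigma^2/4$, so $\sigma\le6s_j$. By \eqref{eq:close}, we obtain $\|Q_j-H_0'Q\|+|h'|\lesssim s_j$. Both $Q_j$ and $Q$ have orthonormal rows, so $\|H_0'H_0'^T-I\|\lesssim s_j$. The Cholesky factorization is Lipschitz near $I$. Therefore, for a constant $C_1\ge1$,
\begin{equation}
\label{eq:accurate}
\|Q_j-Q\|+\|H_j\circ G-\Id\|\le C_1s_j .
\end{equation}

\emph{The search does not stop early.} Let $Q_j^*$ be a point of $\V(s_j/\log^2n)$ nearest to $Q$. By Theorem \ref{th:test}(a), for $s_j\ge\sigma$,
\[
\PP\bigl(\Delta_{s_j}(Q_j^*X,Y^*)>c_0N(s_j)/4\bigr)\lesssim\frac{\sigma^2}{s_j^2}+\frac1{\log^3n}.
\]
There are $O(\log n)$ scales. For a large constant $C_3$, these probabilities sum to at most $\delta$ over the scales with $s_j\ge C_3\sigma$. The assumption on $\sigma$ ensures that $s_0$ is one of them.

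Outside this event, pair $Q_j^*$ with the element of $\mathcal H$ nearest to $G^{-1}$. This pair passes the test at each of these scales. By \eqref{eq:accurate} at stage $j-1$, the matrix $Q_j^*$ also lies in the search region. So the last successful scale is at most $2\max\{C_3\sigma,n^{-3}\}$, and
\[
\|\widehat Q-Q\|+\|\widehat H\circ G-\Id\|\lesssim\bar\sigma .
\]
The linear part of $\widehat H\circ G$ is $E=\widehat H_0\widehat F^{-1}F$. We have $F^{-1}(\widehat B-B)=E^{-1}\widehat Q-SQ$, which gives the bound on $\widehat B$.

\emph{Matching.} Let $u_i=Qx_i$ and
\[
\epsilon_i=C\bar\sigma(1+|x_i|+|y_i^*|)+|y_i^*-u_i| .
\]
Both $\widehat Qx_i$ and $\widehat H(\widehat y_i)$ are within $\epsilon_i$ of $u_i$. If $y_i$ is assigned to $x_k$ with $k\ne i$, then $|u_i-u_k|\le4\max\{\epsilon_i,\epsilon_k\}$.

The vector $u_k$ has a bounded density and is independent of $(u_i,\epsilon_i)$. Hence
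\[
\PP(|u_i-u_k|\le4\epsilon_i)\lesssim\E\,\epsilon_i^m\lesssim(\bar\sigma\sqrt p)^m .
\]
Summing over ordered pairs and applying Markov's inequality bounds the number of errors.

\emph{Running time.} Each stage examines at most $(Cp\log^3n)^{mp}$ matrices and $n^C$ affine maps. Each test takes $n^{O(1)}$ operations. Since $(\log n)^p\le p!\,n$, the total is at most $p^{Cp}n^C$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{abid} A. Abid, A. Poon and J. Zou. Linear regression with shuffled labels. Preprint, 2017.
\bibitem{azadkia} M. Azadkia and F. Balabdaoui. Linear regression with unmatched data: a deconvolution perspective. \emph{J. Mach. Learn. Res.}, 2024.
\bibitem{bai} Z. Bai and T. Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 2005.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
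\bibitem{bhattacharjee} S. S. Bhattacharjee, D. Campbell and R. Shome. Correspondence-free camera pose estimation by matching moments. arXiv:2611.20797, 2026.
\bibitem{elimelech} D. Elimelech and W. Huleihel. Phase transitions in the detection of correlated databases. \emph{ICML}, 2023.
\bibitem{gong} S. Gong and Z. Li. The Umeyama algorithm for matching correlated Gaussian geometric models in the low-dimensional regime. Preprint, 2024.
\bibitem{gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 2012.
\bibitem{hsu} D. Hsu, K. Shi and X. Sun. Linear regression without correspondence. \emph{NeurIPS}, 2017.
\bibitem{jiao} S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. Preprint, 2025.
\bibitem{kunisky} D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. \emph{SODA}, 2022.
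\bibitem{lp} J. B. Lasserre and E. Pauwels. The empirical Christoffel function with applications in data analysis. arXiv:1701.02886, 2017.
\bibitem{li} Z. Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. Preprint, 2025.
\bibitem{lufkin} L. Lufkin, Y. Wu and J. Xu. Sharp information-theoretic thresholds for shuffled linear regression. \emph{ISIT}, 2024.
\bibitem{niu} X. Niu, T. Schramm and J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.
\bibitem{pwc17} A. Pananjady, M. J. Wainwright and T. A. Courtade. Denoising linear models with permuted data. \emph{ISIT}, 2017.
\bibitem{pwc18} A. Pananjady, M. J. Wainwright and T. A. Courtade. Linear regression with shuffled data: statistical and computational limits of permutation recovery. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{pbv} E. Pauwels, F. Bach and J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. \emph{NeurIPS}, 2018.
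\bibitem{reeves} G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}, 2019.
\bibitem{slawski} M. Slawski and E. Ben-David. Linear regression with sparsely permuted data. \emph{Electron. J. Stat.}, 2019.
\bibitem{tsakiris} M. C. Tsakiris, L. Peng, A. Conca, L. Kneip, Y. Shi and H. Choi. An algebraic-geometric approach for linear regression without correspondences. \emph{IEEE Trans. Inform. Theory}, 2020.
\bibitem{unnikrishnan} J. Unnikrishnan, S. Haghighatshoar and M. Vetterli. Unlabeled sensing with random linear measurements. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{wang} H. Wang, Y. Wu, J. Xu and I. Yolou. Random graph matching in geometric models: the case of complete graphs. \emph{COLT}, 2022.
\bibitem{zhang} H. Zhang, M. Slawski and P. Li. The benefits of diversity: permutation recovery in unlabeled sensing from multiple measurement vectors. \emph{IEEE Trans. Inform. Theory}, 2022.
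\end{thebibliography}

\end{document}
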